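# Does the Low-Cost Principle Need Induction?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The low-cost principle of Schlüter, Nussbaum-Thom, and Ney applies to the Bayes decision rule with an integer-valued metric cost function. Under a condition on the posterior mass within distance $j$ of a seed class, it states that no class at distance $j$ or more has lower risk than the seed. The original proof derives a risk bound at distance exactly $j$ and reaches the larger distances by induction. In this work, the full theorem is obtained by averaging one pointwise inequality. The cost difference between the seed and a competitor is divided by the distance between the two, after which the same elementary bound serves all competitors. Neither an induction nor an auxiliary lemma is needed.

**Index Terms**—Bayes decision rule, metric cost function, posterior risk, low-cost principle.

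## 1 INTRODUCTION

Recognizers for speech, handwriting, and other strings commonly output the most probable string, although they are scored by edit distance. It is therefore useful to know how far from this output the decision with the least expected cost can lie. Schlüter et al. [3] showed that, for any metric cost, the two decisions agree when one class has posterior probability above 1/2. In location theory, this fact is known as the majority theorem of Witzgall [5]. Further conditions for agreement appear in [1], [3]. The low-cost principle of Schlüter, Nussbaum-Thom, and Ney [2, Theorem 1] also covers cases in which the decisions differ: for integer-valued metrics, it gives a condition under which the search may be confined to a neighborhood of a seed class.

The subject of this work is a shorter proof of that theorem, with the same hypothesis and conclusion. The only earlier proof of the full statement known to us is the one in [2]. Section 2 fixes the notation. Section 3 gives the proof, recovers the three corollaries of [2], and compares the argument with earlier ones. Section 4 illustrates the cases of equality. No result from the literature is used in the proofs.

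## 2 BAYES DECISION RULE

Let $\mathcal C$ be a finite or countable set of classes. The observation $x$ is fixed throughout, and $p(y)$ stands for the posterior probability $p(y|x)$ of class $y$. For a cost function $\mathcal L$, the posterior risk of a class $c$ is

$$
R(c)=\sum_{y\in\mathcal C}p(y)\,\mathcal L(y,c). \tag{1}
$$

A class that minimizes $R$ is called a *Bayes class*. A class that maximizes $p$ is called a *maximum a posteriori (MAP) class*. The two notions coincide for the cost $\mathcal L_{0\text{-}1}$, which is 0 for equal classes and 1 otherwise.

## 3 METRIC COST FUNCTIONS

From now on, $\mathcal L$ is an integer-valued metric. In particular, distinct classes are at distance at least 1. Since $R(c)\le R(c')+\mathcal L(c,c')$, the risks are either all finite or all infinite. In the second case all classes tie and there is nothing to decide, so we take the risks to be finite.

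### 3.1 The Low-Cost Principle

Choose any seed class $s$. For $i=0,1,2,\dots$, define the set of classes at distance $i$ from the seed, its probability mass, and its largest single probability:

$$
\mathcal C_i=\{y\in\mathcal C:\mathcal L(y,s)=i\},\qquad
P_i=\sum_{y\in\mathcal C_i}p(y),\qquad
q_i=\max_{y\in\mathcal C_i}p(y),
$$

with $q_i=0$ if $\mathcal C_i$ is empty.

**Theorem 1** (Schlüter, Nussbaum-Thom, and Ney [2]). *Let $\mathcal L$ be an integer-valued metric, and let $j\ge1$ be an integer with*

$$
\Delta_j:=2\sum_{i=0}^{j-1}(j-i)P_i+P_j-q_j-j\;\ge\;0. \tag{2}
$$

*Then $R(s)\le R(c)$ for every class $c$ with $\mathcal L(c,s)\ge j$.*

**Proof.** Let $k=\mathcal L(c,s)\ge j$, and let $y\in\mathcal C_i$. By the triangle inequality, $\mathcal L(y,c)$ is at least $k-i$ and at least $i-k$. If $y\ne c$, it is also at least 1. Using one of these bounds in each line, and then $1/k\le 1/j$, we get

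$$
\frac{\mathcal L(y,s)-\mathcal L(y,c)}{k}\;\le\;
\begin{cases}
\dfrac{2i}{k}-1\;\le\;1-\dfrac{2(j-i)}{j} & \text{if } i<j,\\[3mm]
\dfrac{j-1}{k}\;\le\;1-\dfrac1j & \text{if } i=j \text{ and } y\ne c,\\[3mm]
1 & \text{otherwise.}
\end{cases} \tag{3}
$$

Average (3) with the weights $p(y)$. The second case has probability at least $P_j-q_j$, since it omits at most one class of $\mathcal C_j$. Hence

$$
\frac{R(s)-R(c)}{k}\;\le\;1-\sum_{i=0}^{j-1}\frac{2(j-i)}{j}\,P_i-\frac{P_j-q_j}{j}\;=\;-\frac{\Delta_j}{j}\;\le\;0. \tag{4}
$$

This proves the theorem. □

Thus, if a Bayes class lies at distance $j$ or more from the seed, the seed is a Bayes class as well. With ties resolved in favor of the seed, the Bayes decision therefore satisfies

$$
\mathcal L(c_{\text{Bayes}},s)<j, \tag{5}
$$

which is the second form of the conclusion given in [2]. If $\Delta_j>0$, the last inequality in (4) is strict, and (5) holds for every Bayes class. If $\Delta_j=0$, a convention on ties is necessary, cf. Section 4.1.

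The following three corollaries are also from [2]. They are included to make the derivation of its analytic results complete.

### 3.2 Cost One Dominance

**Corollary 1.** *For an integer-valued metric cost, suppose that $2P_0+P_1-q_1\ge1$. Then $s$ is both a Bayes class and a MAP class.*

**Proof.** Theorem 1 with $j=1$ shows that $s$ is a Bayes class. Since $P_0=p(s)$, the hypothesis can be written as

$$
p(s)\ge q_1+(1-P_0-P_1).
$$

Both terms on the right are nonnegative. The first bounds the probability of each class in $\mathcal C_1$, and the second bounds that of each class outside $\mathcal C_0\cup\mathcal C_1$. Hence $s$ is a MAP class. □

### 3.3 MAP Dominance

**Corollary 2.** *For an integer-valued metric cost, a class $s$ with $p(s)\ge1/2$ is both a Bayes class and a MAP class.*

**Proof.** We have $2P_0\ge1$ and $P_1\ge q_1$, so Corollary 1 applies. □

### 3.4 Low Risk Dominance

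**Corollary 3.** *For an integer-valued metric cost, a class $s$ with $R(s)\le1/2$ has $p(s)\ge1/2$ and is both a Bayes class and a MAP class.*

**Proof.** Every error costs at least 1, so $1-p(s)\le R(s)\le1/2$. Now apply Corollary 2. □

### 3.5 Discussion

The proof in [2] has two stages. In the first, the risks of the seed and of a class $c\in\mathcal C_j$ are expanded separately over the sets $\mathcal C_i$. The sums are estimated, subtracted, split, and regrouped to give $R(c)-R(s)\ge\Delta_j$ [2, (8)–(11)]. For a competitor at distance $k>j$, this stage yields the bound $\Delta_k$, which is not the quantity in the hypothesis. A second stage is therefore needed, in which an induction shows that $\Delta_j\ge0$ implies $\Delta_k\ge0$ for all $k\ge j$.

The proof above starts from the same elementary lower bounds on the cost, cf. [2, (9)], but it removes both the regrouping and the induction. Subtracting before summing makes each case of (3) produce its term of (2) directly. Dividing by $k$ makes the bounds nonincreasing in $k$, so that the passage to larger distances is just the inequality $1/k\le1/j$. The quantities $\Delta_k$, $P_k$, and $q_k$ for $k>j$ never occur.

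Related arguments are known for Fréchet medians, as the minimizers of (1) are called in metric geometry. Yang [6, Proposition 3.1, Theorem 3.2, and Remark 3.3] shows, for proper metric spaces and finite risk, that if a closed ball of radius $\rho$ has mass $\alpha>1/2$, then all medians lie within distance $2\alpha\rho/(2\alpha-1)$ of its center. That proof also averages a pointwise difference of distances, and it uses the triangle inequality as in the first and third cases of (3). It takes only the mass of one ball into account, however, and has no counterpart of the term $P_j-q_j$. Dividing an excess risk by a distance to obtain a monotone quantity is likewise familiar from convexity; see, for example, [4, Proposition 2.11] for Hadamard spaces. What is added here is the observation that this division can be done pointwise for any integer-valued metric, and that it gives exactly condition (2), including the term $P_j-q_j$.

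## 4 EXAMPLES

Two examples are given. The first concerns the treatment of ties in (5). The second shows that the constants in (3) cannot be improved. Neither is needed for the proof of Theorem 1.

### 4.1 Ties

Take two classes $s$ and $c$ with probability 1/2 each, and the 0-1 cost. Then $\Delta_1=0$ and $R(s)=R(c)=1/2$, so $c$ is a Bayes class at distance $j=1$ from the seed. Hence (2) does not imply a strict inequality between the risks, and (5) requires a convention on ties.

### 4.2 Equality in the Risk Bound

Let $p$, $\mathcal L$, and $s$ be given, and let $j\ge1$ be such that $\mathcal C_j$ is nonempty. Define

$$
\mathcal L^*(y,z)=\max\bigl\{\,|\mathcal L(y,s)-\mathcal L(z,s)|,\;\mathcal L_{0\text{-}1}(y,z)\bigr\}.
$$

As the maximum of a pseudometric and a metric, $\mathcal L^*$ is a metric. It is integer-valued and satisfies $\mathcal L^*(y,s)=\mathcal L(y,s)$, so it has the same sets $\mathcal C_i$ and the same $\Delta_j$ as $\mathcal L$.

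Choose $c\in\mathcal C_j$ with $p(c)=q_j$, so that $k=j$. In the three cases of (3), $\mathcal L^*(y,c)$ equals $j-i$, $1$, and $i-j$, respectively. Thus (3) holds with equality throughout for $\mathcal L^*$, and its second case has probability exactly $P_j-q_j$. The corresponding risks satisfy

$$
R^*(c)-R^*(s)=\Delta_j .
$$

In particular, if (2) fails and $\mathcal C_j$ is nonempty, then the conclusion of Theorem 1 fails for some integer-valued metric with the same distances to the seed.

## 5 CONCLUSIONS AND OUTLOOK

For integer-valued metric cost functions, the low-cost principle follows from the pointwise inequality (3) by taking an expectation. Once cost differences are measured relative to the distance between seed and competitor, no induction over that distance is required.

By Section 4.2, for nonempty $\mathcal C_j$ the condition cannot be weakened as long as only the posterior and the distances to the seed are known. A sharper test for a particular cost, such as edit distance, would have to use further information about that cost, for instance the distances to a second seed.
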